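# On the Price of Overlapping Groups in Exclusive Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Exclusive sparsity enforces a diverse selection of features by giving each group a budget. If $N$ supports respect all budgets, exhaustive search estimates a linear model from $n\gtrsim\log N$ Gaussian samples with squared error $O(\sigma^2\log N/n)$. When groups overlap, projecting onto the model is NP-hard. This does not settle whether some other efficient estimator, free to output any vector, can still obtain the benefit of diversity.

We show that the worst-case answer is governed by $d^{1/t}$, where each feature lies in at most $d$ groups and each budget is at least $t$. 1) For every group system, with orthogonal design or enough Gaussian samples, a polynomial-time algorithm has an error bound within a factor $O(d^{1/t})$ of the minimax risk. 2) Under the planted clique conjecture this factor is optimal, as shown by systems with logarithmic budgets. On these systems, with Gaussian design, no polynomial-time estimator improves even the leading constant of an estimator that ignores the groups. 3) Unconditionally, for orthogonal design, $t\le\log p$, and estimators of low coordinate degree, the worst-case loss on $p$ features is $\Theta(\min\{d^{1/t},\log p\})$. The lower bound in 3) uses features with unequal costs if $t<\log\log p$.

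## 1. Introduction

Prior knowledge about which features can be selected together should make learning easier. Yang, Huang, Tran, Liu and Huang [1] studied one kind of such knowledge, a preference for diversity, through the bilevel exclusive sparsity constraints

$$\|\mathbf w\|_0\le s,\qquad \|\mathbf w_g\|_0\le t_g\quad(g\in\mathcal G). \tag{1}$$

They asked what the group constraints gain over the overall constraint alone, and gave an error bound for iterative hard thresholding (IHT).

The formulation (1) allows any collection of groups, but the projection used in [1] needs them to be disjoint. Diversity requirements often overlap:

- (**Several attributes**) A survey question has a topic, a format and a target population, and each attribute may have its own quotas.
- (**Redundant features**) Highly correlated features can be made mutually exclusive [2], and one feature may be redundant with many others.

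With pairs as groups and all budgets equal to one, the projection is the maximum weight independent set problem. An estimator, however, need not project. Its data are random, a true solution exists, and it may output any vector. We therefore ask how much of the benefit of diversity is available to *any* efficient estimator.

We answer this in terms of the overlap $d$ and the smallest budget $t$. Our algorithm loses a factor $O(d^{1/t})$, so it obtains the full benefit, up to a constant, when $t\gtrsim\log d$. Our main contribution is a pair of matching lower bounds. The first covers all polynomial-time estimators, assumes the planted clique conjecture, and is tight for logarithmic budgets. The second is unconditional and reaches constant budgets, but covers only estimators of low coordinate degree. Both use isotropic designs, so the difficulty comes from the constraints alone.

**Notation and definition**

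- A *system* is a collection $\mathcal G$ of groups $g\subseteq[p]$, with integer budgets $t_g\ge1$ and costs $a_{gi}\in(0,1]$ for $i\in g$. It always includes the group $[p]$ with unit costs and budget $s\le p$.
- A set $S$ is *feasible* if $\sum_{i\in S\cap g}a_{gi}\le t_g$ for all $g$. *Unit costs*, $a_{gi}=1$, give exactly (1).
- $N$ is the number of feasible sets, and $\Omega$ is the set of vectors with feasible support.
- $d$ is the largest number of groups containing one feature, $t=\min_g t_g$, and $\Gamma=d^{1/t}$.
- We observe $X\in\mathbb R^{n\times p}$ and $\mathbf y=X\mathbf w^*+\sigma\boldsymbol\xi$, where $\mathbf w^*\in\Omega$ and $\boldsymbol\xi\sim\mathcal N(0,I)$. The design is *Gaussian* if $X$ has i.i.d. $\mathcal N(0,1)$ entries, and *orthogonal* if $X^\top X=nI$. Estimators know $\sigma$ and the system.
- $\mathcal R=\inf_{\hat{\mathbf w}}\sup_{\mathbf w^*\in\Omega}\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2$ is the minimax risk.
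- $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2. Related Work

**Overall sparsity.** For Gaussian design with $s/p\to0$ and $s\log p/n\to0$, SLOPE has squared error at most $(2+o(1))\sigma^2s\log(p/s)/n$ with high probability, and this constant is minimax [3, 4]. This is the baseline against which a benefit should be measured.

**Structured sparsity.** Bounds in terms of $\log N$ or of code lengths are due to Baraniuk et al. [5] and Huang, Zhang and Metaxas [6]. Convex relaxations of exclusive constraints are studied in [2, 7, 8]. Hegde, Indyk and Schmidt [9] replace exact projections by approximate ones, and Bansal et al. [10] give an $O(d^{1/t})$ approximation for packing programs. An upper bound of the same order as ours can plausibly be assembled from [9, 10].

Our algorithm takes a direct route. It combines the rounding of [10], weighted sparsity [11], and entropy maximization as used for counting matroid bases in [12].

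**Computational lower bounds.** Hardness of approximation for packing [13] restricts projections but does not restrict estimators. The lower bound of Zhang, Wainwright and Jordan [14] uses ill-conditioned designs and requires a sparse output.

Our reduction follows the planted clique reductions of [15, 16]. It uses a variant of rejection kernels [17] together with color coding [18]. Our unconditional bound uses the low coordinate degree framework [19, 20], the Jensen step of Schramm and Wein [21], and a consistency encoding in the style of [22]. We know of no earlier result that determines the computational loss in estimation as a function of overlap and budgets.

## 3. Algorithm

The algorithm replaces all budgets by a single knapsack constraint. Define

$$P=\Big\{x\in[0,1]^p:\ \sum_{i\in g}a_{gi}x_i\le t_g\ \ \forall g\in\mathcal G\Big\},\qquad H=\max_{x\in P}\sum_i x_i\log\frac e{x_i}.$$

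By concavity, $H\le s\log(ep/s)$. The knapsack weights come from the convex program

$$\min_{\lambda\in[0,\log p]^p}\ \Phi(\lambda),\qquad \Phi(\lambda)=\sum_ie^{-\lambda_i}+\max_{x\in P}\langle\lambda,x\rangle. \tag{2}$$

Its objective is Lipschitz and can be evaluated by linear programming, so (2) can be solved to additive error one in polynomial time.

**Lemma 1.** *Let $\lambda$ solve (2) to additive error one. Put $c_i=\lceil\lambda_i\rceil+1$, $B=\lfloor3\Phi(\lambda)\rfloor$, and $\mathcal K=\{T:\sum_{i\in T}c_i\le B\}$. Then $\mathcal K$ contains every feasible set, and*

$$\Phi(\lambda)\le 3H,\qquad \log|\mathcal K|\le12H,\qquad H\le8e\,\Gamma\log N.$$

Starting from $\mathbf w^0=0$, we iterate

$$\mathbf w^{k+1}=\mathrm P_{\mathcal K}\Big(\mathbf w^k+\tfrac1nX^\top(\mathbf y-X\mathbf w^k)\Big), \tag{3}$$

where $\mathrm P_{\mathcal K}$ projects onto the vectors with support in $\mathcal K$. This is a knapsack problem with integer capacity $B\le9p$. Dynamic programming solves it exactly in time $O(pB)$.

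The output $\hat{\mathbf w}$ need not be feasible, but one more linear program nearly restores the budgets. For $\eta\in(0,1]$, minimize $\sum_i\hat w_i^2(1-x_i)$ over $x\in P$ and keep the coordinates with $x_i>1/(1+\eta)$. They cost less than $(1+\eta)t_g$ in every group. The minimum is at most $\|\hat{\mathbf w}-\mathbf w^*\|^2$, so the discarded part has squared norm at most $(2/\eta)\|\hat{\mathbf w}-\mathbf w^*\|^2$.

## 4. Main Results

The results fall into two parts, with proofs in the supplemental materials:

- (Convergence) The iteration (3) converges linearly, and its error bound is within $O(\Gamma)$ of the minimax risk.
- (Price of overlap) The factor $\Gamma$ cannot be improved in the worst case, in the two senses given in Sections 4.2 and 4.3.

### 4.1. Convergence Rate

**Theorem 2.** *Let $\mathbf w^*\in\Omega$ and $\delta\in(0,1/2)$. Suppose the design is orthogonal, or Gaussian with $n\ge C(H+\log(1/\delta))$. With probability at least $1-\delta$, for all $k$,*

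$$\|\mathbf w^k-\mathbf w^*\|\le2^{-k}\|\mathbf w^*\|+C\sigma\sqrt{\frac{H+\log(1/\delta)}n}.$$

*If $\mathrm P_{\mathcal K}$ is replaced by the exact projection onto $\Omega$, computed by exhaustive search, the same statement holds with $\log N$ in place of $H$.*

**Theorem 3.** *For every system, every $n$ and either design, $\mathcal R\ge c\,\sigma^2H/(\Gamma n)$.*

Thus (3) attains the minimax rate whenever $t\gtrsim\log d$, however the groups intersect.

### 4.2. The Price of Overlap in Polynomial Time

As is customary in reductions to Gaussian problems, algorithms may use real arithmetic and sample Gaussian variables.

**Assumption 1.** (Planted clique.) *No randomized polynomial-time test distinguishes $G(m,1/2)$ from $G(m,1/2)$ with a clique planted on $\lceil m^{1/3}\rceil$ random vertices, with advantage $1/3$ for all large $m$.*

**Theorem 4.** *Suppose Assumption 1 holds. Fix $\varepsilon,\beta\in(0,1]$ and an integer $\gamma\ge1$, and take Gaussian design with $n=\lceil p^\beta\rceil$. Consider either of the following classes of unit-cost systems with $s\le p^{\beta/3}$:*

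*(a) those with $t=\log_2(p/s)$, at most $(200\gamma)^t$ groups, and $\log N\le Cs\log(p/s)/\gamma$;*

*(b) those in which all groups other than $[p]$ are pairs with budget one, and $\log N\le s$.*

*No randomized polynomial-time estimator achieves*

$$\|\hat{\mathbf w}-\mathbf w^*\|^2\le(2-\varepsilon)\,\frac{\sigma^2s\log(p/s)}n \tag{4}$$

*with probability at least $2/3$, for all large $p$, all systems in the class and all $\mathbf w^*\in\Omega$.*

Class (a) has polynomially many groups and $\Gamma\le200\gamma$. By Theorem 2, exhaustive search beats the right side of (4) by a factor of order $\gamma$. So the loss $O(d^{1/t})$ of our algorithm is optimal up to an absolute constant.

In class (b), exhaustive search has error $O(\sigma^2s/n)$, as if the support were known. In both classes, the best worst-case guarantee in polynomial time, including its constant, is that of SLOPE, which ignores the groups.

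### 4.3. The Price of Overlap for Small Budgets

Take orthogonal design. Then $Y=X^\top\mathbf y/(\sigma\sqrt n)\sim\mathcal N(\sqrt n\,\mathbf w^*/\sigma,I)$ is sufficient.

An estimator has *coordinate degree* at most $D$ if each of its coordinates is a sum of functions that each depend on at most $D$ entries of $Y$ and are square integrable under $\mathcal N(0,I)$. These functions may depend arbitrarily on the system. The class includes all degree-$D$ polynomials in entrywise transformations of $Y$ with finite variance. Let $\mathcal R_D$ be the minimax risk over this class.

**Theorem 5.** *Let $\ell$ be a sufficiently large integer, and let $1\le\gamma\le\ell$ and $1\le t\le\ell^2$ be integers. There is a unit-cost system with $2^{\ell/8-1}\le s\le2^{\ell/8}$, $p=4^\ell s$, smallest budget $t$ and overlap $d\le(28\gamma)^t\ell$, such that*

$$\log N\le\frac{5s\ell}\gamma\qquad\text{and}\qquad\mathcal R_D\ge\frac{\sigma^2s\ell}{12n}\quad\text{for all }1\le D\le s/\ell^{10}.$$

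*With general costs, the same holds with $d\le(28\gamma)^t$.*

Let $\mathrm{gap}(p,d,t)$ be the supremum of $\mathcal R_D/\mathcal R$, with $D=\lfloor p^{1/25}\rfloor$, over systems with at most $p$ features, overlap at most $d$ and budgets at least $t$.

**Corollary 6.** *For orthogonal design, all large $p$, all $d\ge1$ and all $1\le t\le\log p$,*

$$c\min\{d^{1/t},\log p\}\le\mathrm{gap}(p,d,t)\le C\min\{d^{1/t},\log p\}.$$

*The upper bound is attained at coordinate degree one. For unit-cost systems, the lower bound holds with $d/\log p$ in place of $d$. Hence it holds as displayed for unit costs when $t\ge\log\log p$.*

## 5. Examples

The following examples have unit costs.

**Disjoint groups.** Here $d\le2$, counting the overall constraint. The minimax rate is therefore $\sigma^2H/n$. If the other groups partition $[p]$, then

$$H=\max\Big\{\sum_gk_g\log\frac{e|g|}{k_g}:\ 0\le k_g\le\min\{t_g,|g|\},\ \sum_gk_g\le s\Big\}.$$

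**Proportional quotas.** If $t_g\ge s|g|/p$ for every group, the constant vector $s/p$ lies in $P$, and $H=s\log(ep/s)$. By Theorem 3, diversity then improves the minimax risk by at most a factor $O(\Gamma)$.

In particular, equal disjoint groups with equal budgets summing to at least $s$ give no gain in rate. In that case, the improvement from $\log p$ to $\log(p/|\mathcal G|)$ found in [1] is already contained in the unstructured rate $s\log(ep/s)$.

**Unbalanced quotas.** Suppose all but $s$ features are covered by groups whose budgets sum to at most $s/\log p$. Then $H=O(s)$, and (3) removes the logarithmic factor whatever the overlap.

## 6. Conclusion

For isotropic designs, the benefit of diversity can be obtained efficiently up to a factor $O(d^{1/t})$. This factor is necessary for polynomial-time estimators at logarithmic budgets, under the planted clique conjecture. It is also necessary for estimators of low coordinate degree in the range of Corollary 6.

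Three questions remain open. For small budgets and small overlap, our lower bound does not cover all polynomial-time estimators. For unit costs and $t<\log\log p$, a factor of up to $(\log p)^{1/t}$ separates our bounds. Finally, the lower bounds concern noisy estimation and do not address noiseless recovery.

## Supplemental Materials

We begin with the rounding scheme of [10], and include a proof of the form we need.

**Lemma 7.** *Let $x\in P$, $\alpha=1/(4e\Gamma)$ and $q_i=\alpha x_i$. There is a random feasible set $S$ such that, for all $i$ and $T$,*

$$\Pr(i\in S)\ge q_i/2,\qquad\Pr(T\subseteq S)\le\prod_{i\in T}q_i.$$

*Proof.* Sample each feature independently with probability $q_i$. Delete a sampled $i$ if, for some $g\ni i$, the sampled members of $g$ with cost at least $a_{gi}$ have total cost above $t_g$. Let $S$ be the set of survivors. In each group, the test passed by the cheapest survivor shows that the budget holds. The second inequality is immediate.

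Condition on $i$ being sampled, and suppose $g$ causes its deletion. Put $a=a_{gi}$. The other sampled members with cost at least $a$ then have total cost above $t_g-a$. Suppose $r$ of them cost at least $1/2$, and let $A$ be the total cost of the rest.

If $r<t_g$, then $A>t_g-r-a\ge0$. Some member therefore has cost in $[a,1/2)$, so $a<1/2$ and $2A\ge t_g-r$. In all cases $r+2A\ge t_g$.

Hence $W=\sum_j\min\{1,2a_{gj}\}\ge t_g$, where the sum is over sampled $j\in g\setminus\{i\}$. This is a sum of independent $[0,1]$-valued variables with mean at most $2\alpha t_g$. With $z=1/(2\alpha)$,

$$\Pr(W\ge t_g)\le z^{-t_g}e^{2\alpha t_gz}=(2\Gamma)^{-t_g}\le\frac1{2d}.$$

A union bound over the groups containing $i$ finishes the proof. □

When $x$ attains $H$, this random set satisfies

$$V:=\mathbb E\sum_{i\in S}\log\frac1{q_i}\ \ge\ \frac\alpha2\sum_ix_i\log\frac e{x_i}=\frac H{8e\Gamma}. \tag{5}$$

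Coordinates with $q_i=0$ are omitted here and below.

### Proof to Lemma 1

For $x\in[0,1]$ we have $\inf_{\lambda\ge0}(e^{-\lambda}+\lambda x)=x\log(e/x)$. Since $P$ is compact and convex, the minimax theorem gives $\inf_{\lambda\ge0}\Phi(\lambda)=H$.

Truncating all $\lambda_i$ at $\log p$ raises $\Phi$ by at most one. So the computed $\lambda$ satisfies $H\le\Phi(\lambda)\le H+2$. Taking $x=\mathbf 1_S$ shows that $|S|\le H$ for every feasible $S$. Singletons are feasible, so $H\ge1$ and $\Phi(\lambda)\le3H$.

For feasible $S$,

$$\sum_{i\in S}c_i\le\langle\lambda,\mathbf 1_S\rangle+2|S|\le3\Phi(\lambda),$$

so $S\in\mathcal K$. Also,

$$|\mathcal K|\le e^B\prod_i(1+e^{-c_i})\le e^{4\Phi(\lambda)}\le e^{12H}.$$

Finally, the random set in (5) has $\Pr(S=T)\le\prod_{i\in T}q_i$. Its entropy is therefore at least $V$. It is also at most $\log N$, so (5) gives $H\le8e\Gamma\log N$. □

### Proof to Theorem 2

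This is the standard IHT argument of [1, 5]. We give it for any downward closed family $\mathcal K$ containing all feasible sets, which covers both claims. Put $L=\log|\mathcal K|$. Each member has size at most $L/\log2$. Thus there are at most $e^{3L}$ unions $U$ of three members, each of size at most $5L$.

The singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ [23]. If $n\ge C(L+\log(1/\delta))$, a union bound gives

$$\|X_U^\top X_U/n-I\|\le1/4\quad\text{for all such }U,$$

with probability at least $1-\delta/2$. For orthogonal design this always holds.

Conditionally on such an $X$, Gaussian concentration and a second union bound give, with probability at least $1-\delta/2$,

$$\Delta:=\max_U\frac\sigma n\|X_U^\top\boldsymbol\xi\|\le C\sigma\sqrt{\frac{L+\log(1/\delta)}n}.$$

Let $\mathbf u$ be the argument of the projection in (3), and let $T=\mathrm{supp}(\mathbf w^{k+1})\cup\mathrm{supp}(\mathbf w^*)$. Since $\|\mathbf w^{k+1}-\mathbf u\|\le\|\mathbf w^*-\mathbf u\|$, we have $\|\mathbf w^{k+1}-\mathbf w^*\|\le2\|[\mathbf u-\mathbf w^*]_T\|$. Moreover,

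$$\mathbf u-\mathbf w^*=(I-X^\top X/n)(\mathbf w^k-\mathbf w^*)+\sigma X^\top\boldsymbol\xi/n.$$

Therefore $\|\mathbf w^{k+1}-\mathbf w^*\|\le\frac12\|\mathbf w^k-\mathbf w^*\|+2\Delta$. Iterating proves both claims, using Lemma 1 for the first. □

For orthogonal design all iterates from $\mathbf w^1$ on coincide. Integrating the tail bound for the exact projection gives

$$\mathcal R\le C\sigma^2\log N/n. \tag{6}$$

### Proof to Theorem 3

Take $S$ as in (5), put $\mu_i^2=\log(1/q_i)$, and use the prior

$$w_i^*=\frac{\sigma\mu_i}{2\sqrt n}\,\mathbf 1\{i\in S\}.$$

The mutual information $I$ between $S$ and the data is at most $\mathbb E\|X\mathbf w^*\|^2/(2\sigma^2)=V/8$.

Let $\pi_i$ be the posterior probability that $i\in S$, and let $S'$ be an independent draw from the prior. Expanding the product and applying Lemma 7,

$$\mathbb E_{S'}\prod_{i\in S'}e^{\pi_i\mu_i^2/2}\le\prod_i\Big(1+q_i\big(e^{\pi_i\mu_i^2/2}-1\big)\Big)\le\exp\Big(\sum_i\pi_i\sqrt{q_i}\Big).$$

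The last step uses convexity in $\pi_i\in[0,1]$. Apply the variational formula for relative entropy to the posterior and the prior, and average over the data. This gives

$$\frac12\,\mathbb E\sum_i\mu_i^2\pi_i^2\le I+\mathbb E\sum_i\pi_i\sqrt{q_i}\le\frac V8+\frac V6,$$

because $\sqrt{q_i}\le1/3$ and $\mu_i^2\ge2$. The Bayes risk is therefore

$$\frac{\sigma^2}{4n}\Big(V-\mathbb E\sum_i\mu_i^2\pi_i^2\Big)\ge\frac{5\sigma^2V}{48n},$$

and (5) completes the proof. □

**Lemma 8.** *There is a randomized polynomial-time map, not depending on $\mathbf w$, that sends $Y\sim\mathcal N(\sqrt n\,\mathbf w,I_p)$ to a pair $(X,\mathbf y)$ with the following property. If $\rho=\|\mathbf w\|^2\le1$, its law is within total variation distance $\sqrt{n\rho^2+\rho}$ of the Gaussian-design model with $\mathbf w^*=\mathbf w$ and $\sigma=1$.*

*Proof.* Draw $\mathbf y\sim\mathcal N(0,I_n)$ and a standard Gaussian matrix $\tilde X$. With $\mathbf u=\mathbf y/\|\mathbf y\|$, set $X=\mathbf uY^\top+(I-\mathbf u\mathbf u^\top)\tilde X$. Given $\mathbf y$, the rows of $X$ are independent with laws $\mathcal N(\sqrt n\,u_j\mathbf w,I)$.

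In the regression model, $\mathbf y\sim\mathcal N(0,(1+\rho)I)$. Given $\mathbf y$, the rows are independent with laws $\mathcal N\big(y_j\mathbf w/(1+\rho),\,I-\mathbf w\mathbf w^\top/(1+\rho)\big)$.

By the chain rule, the relative entropy of the regression law with respect to the simulated law is

$$\frac{n\rho^2}{2(1+\rho)}+\frac\rho2\,\mathbb E\Big(\frac{\chi_n}{\sqrt{1+\rho}}-\sqrt n\Big)^2,$$

where $\chi_n^2$ is chi-square with $n$ degrees of freedom. The expectation is at most $n^{-1}\mathbb E(\chi_n^2/(1+\rho)-n)^2\le2+n\rho^2$. Pinsker's inequality gives the claim. □

### Proof to Theorem 4

Suppose an estimator satisfying (4) exists, and take $\sigma=1$. We construct a test for an $m$-vertex input graph, whose vertices we call *source vertices*.

The test has to generate data that depend on a clique it does not know. It does so by hiding the source vertices among many new vertices and giving all source vertices a signal. The signals on source vertices outside the clique then have the law of ordinary large noise values.

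Put $k=\lceil m^{1/3}\rceil$. Let $K$ be a large integer depending on $\varepsilon$ and $\beta$, and set

$$\ell=K\lceil\log_2m\rceil,\qquad b=2^\ell,\qquad p=sb,\qquad\mu^2=(2-\varepsilon/2)\log b,\qquad q=4m/b.$$

In case (a), take $t=\ell$ and $s=2\gamma t$. In case (b), take $s=k$. For large $m$ we have $s\le m\le p^{1/K}\le p^{\beta/3}$ and $p\le4^\ell$. We treat (a) first.

**Step 1: splitting the noise.** Let $\phi$ be the standard normal density. Let $\nu$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $\mu+2\sqrt{\log m}$. It is within total variation distance $m^{-2}$ of $\mathcal N(\mu,1)$. Pointwise,

$$\frac{q\nu}\phi\le2q\exp\Big(\frac{\mu^2}2+2\mu\sqrt{\log m}\Big)\le8\,b^{\,1/K-\varepsilon/4+3/\sqrt K}\le1$$

for large $K$ and $m$. Hence $\nu'=(\phi-q\nu)/(1-q)$ is a probability density. Both densities can be sampled by rejection.

**Step 2: embedding the graph.** Divide $[p]$ into $s$ blocks of size $b$. Independently for each source vertex, assign it to one block or discard it, choosing each block with probability $1/k$.

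In the planted case, let $E$ be the event that every block receives exactly one clique vertex. It is independent of the input, and

$$\Pr(E)=\frac{k!}{(k-s)!\,k^s}\Big(1-\frac sk\Big)^{k-s}\ge\frac{e^{-s}}2=m^{-O(1)}.$$

In each block, mark a uniformly random set of $1+\mathrm{Bin}(b-1,q)$ positions. Place the assigned source vertices on distinct random marked positions. If there are too few, which has probability $o(1)$, abandon the trial.

Extend the placed graph to a graph $G$ on $[p]$, adding each new pair as an edge independently with probability $1/2$. Independently draw $Y_i\sim\nu$ at marked positions and $Y_i\sim\nu'$ elsewhere.

Condition on $E$, and let $S$ be the positions of the clique vertices. Up to an error $o(1)$ from abandoned trials, the following hold given $S$:

- The positions outside $S$ are marked independently with probability $q$. Their observations are therefore i.i.d. with density $q\nu+(1-q)\nu'=\phi$.
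- The graph $G$ is $G(p,1/2)$ with a clique on $S$, independently of the marks and of $Y$.

Thus $(G,S,Y)$ is within total variation distance $sm^{-2}+o(1)=o(1)$ of a triple in which $Y\sim\mathcal N(\mu\mathbf 1_S,I)$ given $(G,S)$.

**Step 3: the system.** Besides $[p]$, use the following groups, each with budget $t$:

- the union of any $t$ blocks;
- any two nonadjacent vertices in different blocks, together with any $t-1$ further blocks.

There are at most $2p^2\binom st\le2\cdot16^t(2e\gamma)^t\le(200\gamma)^t$ groups. The set $S$ is feasible, because it is a clique with one vertex in each block.

Let $T$ be feasible with $|T|>t$. If two of its elements shared a block, they and any $t-1$ others would violate a group of the first kind. So its elements lie in distinct blocks. If two were nonadjacent, they and any $t-1$ others would violate a group of the second kind. Hence $T$ is a clique.

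The expected number of cliques outside $S$ is at most $\sum_jp^j2^{-j(j-1)/2}\le2^{C\ell^2}$. By Markov's inequality, after increasing $C$, the graph $G$ has at most $2^{s+C\ell^2}$ cliques with probability $1-o(1)$. On that event,

$$N\le(p+1)^t+2^{s+C\ell^2},\qquad\text{so}\qquad\log N\le Ct^2\le Cs\log(p/s)/\gamma$$

for large $m$. The system then belongs to class (a).

**Step 4: finding a clique.** Apply Lemma 8 to $Y$, and run the estimator on the result. Here $\mathbf w^*=\mu\mathbf 1_S/\sqrt n$, so $n\rho^2=\mu^4s^2/n\to0$. Consequently, (4) holds with probability at least $2/3-o(1)$ given $E$.

Put $\eta=\varepsilon/4$ and $\hat\theta=\sqrt n\,\hat{\mathbf w}$. When (4) holds, $\|\hat\theta-\mu\mathbf 1_S\|^2\le(1-\eta)\mu^2s$. Then $\hat\theta\ne0$, and

$$2\mu\langle\hat\theta,\mathbf 1_S\rangle\ge\|\hat\theta\|^2+\eta\mu^2s\ge2\mu\sqrt{\eta s}\,\|\hat\theta\|.$$

Let $W=\{i:\hat\theta_i\ge\frac12\sqrt{\eta/s}\,\|\hat\theta\|\}$, so that $|W|\le4s/\eta$. The coordinates in $S\setminus W$ contribute at most $\frac12\sqrt{\eta s}\,\|\hat\theta\|$ to $\langle\hat\theta,\mathbf 1_S\rangle$. Cauchy–Schwarz therefore gives $|W\cap S|\ge\eta s/4$.

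Choose $r=\lceil3\log_2m\rceil$ distinct elements of $W$ at random. Accept if they are source vertices forming a clique. For large $K$ we have $\eta s/4\ge2r$. So, on $E$ and (4), the trial accepts with probability at least $(\eta^2/32)^r=m^{-O(1)}$.

**Step 5: repetition.** By averaging, for at least half of the planted inputs, (4) has probability at least $1/4$ given $E$ and the input. For each such input, a trial accepts with probability $m^{-O(1)}$. Run polynomially many independent trials, and accept if any of them does.

This test accepts a planted input with probability at least $1/2-o(1)$. It accepts $G(m,1/2)$ only if that graph contains an $r$-clique, which has probability $o(1)$. This contradicts Assumption 1 and proves (a).

**Case (b).** Use a single block $[p]$, keep all source vertices, and mark $s+\mathrm{Bin}(p-s,q)$ positions. No conditioning on $E$ is needed. Besides $[p]$, take the nonadjacent pairs of $G$ as groups with budget one. Every feasible set is a clique, so with probability $1-o(1)$,

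$$\log N\le s\log2+C\ell^2\le s.$$

The rest of the proof is unchanged. □

**Lemma 9.** *Let $S\subseteq[p]$ be random, and let $Y\sim\mathcal N(\mu\mathbf 1_S,I)$ given $S$. Put $\omega_j=\sum_{|T|=j}\Pr(T\subseteq S)^2$. Suppose that $D\ge1$, that $\omega_j\le\omega^j$ for $1\le j\le D+1$, and that $e^{\mu^2}D^2\omega\le1/100$. Then every estimator $F$ of coordinate degree at most $D$ satisfies*

$$\mathbb E\|F(Y)-\mu\mathbf 1_S\|^2\ge\mu^2(\mathbb E|S|-1).$$

*Proof.* Write $\mathbb E_0$ and $\|\cdot\|_\circ$ for the expectation and $L^2$ norm under $\mathcal N(0,I)$. Put

$$\psi_T=\prod_{i\in T}\big(e^{\mu Y_i-\mu^2/2}-1\big),\qquad\chi=e^{\mu^2}-1.$$

The $\psi_T$ are orthogonal, with $\|\psi_T\|_\circ^2=\chi^{|T|}$. The likelihood ratio of $Y$ given $S$ is $\sum_{T\subseteq S}\psi_T$.

We first show that every scalar function $f$ of coordinate degree at most $D$ satisfies

$$\mathbb Ef(Y)^2\ge\tfrac12\|f\|_\circ^2. \tag{7}$$

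Let $f=\sum_{|A|\le D}f_A$ be its orthogonal Hoeffding decomposition under $\mathbb E_0$. Thus $f_A$ depends only on $Y_A$ and has mean zero in each of those variables.

For disjoint $U$ and $T$, define $f_{U,T}=\mathbb E_0[f_{U\cup T}\psi_T\mid Y_U]$. This function lies in the Hoeffding component indexed by $U$. By Cauchy–Schwarz, $\|f_{U,T}\|_\circ\le\chi^{|T|/2}\|f_{U\cup T}\|_\circ$.

For fixed $S$, integrating $f$ over $Y_S$ under its law given $S$ yields

$$g_S=\sum_{U\cap S=\emptyset}\ \sum_{T\subseteq S}f_{U,T}.$$

The coordinates outside $S$ are standard normal. Two applications of Jensen's inequality give

$$\mathbb Ef(Y)^2\ge\mathbb E_S\|g_S\|_\circ^2\ge\|\mathbb E_Sg_S\|_\circ^2.$$

Write $\mathbb E_Sg_S=\sum_{j=0}^DM_jf$, where

$$M_jf=\sum_U\ \sum_{\substack{|T|=j\\T\cap U=\emptyset}}\Pr(T\subseteq S,\ U\cap S=\emptyset)\,f_{U,T}.$$

Each feature lies in $S$ with probability at most $\sqrt{\omega_1}\le1/(10D)$. So $\Pr(U\cap S=\emptyset)\ge0.9$ when $|U|\le D$, and $\|M_0f\|_\circ\ge0.9\|f\|_\circ$.

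For $j\ge1$, orthogonality in $U$ and Cauchy–Schwarz in $T$ give

$$\|M_jf\|_\circ^2\le\omega_j\chi^j\sum_U\sum_{\substack{|T|=j\\T\cap U=\emptyset}}\|f_{U\cup T}\|_\circ^2\le\binom Dj\omega^j\chi^j\|f\|_\circ^2\le100^{-j}\|f\|_\circ^2.$$

Hence $\|\mathbb E_Sg_S\|_\circ\ge(0.9-1/9)\|f\|_\circ$, which proves (7).

Now put $\Lambda^2=\sum_i\|F_i\|_\circ^2$. We have

$$\mathbb E\langle F(Y),\mathbf 1_S\rangle=\sum_i\sum_{|T|\le D}\Pr(T\cup\{i\}\subseteq S)\,\mathbb E_0[F_i\psi_T].$$

By Cauchy–Schwarz and Bessel's inequality, its square is at most $\Lambda^2$ times

$$\sum_i\sum_{|T|\le D}\Pr(T\cup\{i\}\subseteq S)^2\chi^{|T|}\le\sum_{j=1}^{D+1}j\,\omega_j(\chi^{j-1}+\chi^j)\le\sum_{j\ge1}j\,100^{-j}\le\frac12.$$

Together with (7), this gives

$$\mathbb E\|F(Y)-\mu\mathbf 1_S\|^2\ge\mu^2\mathbb E|S|-\sqrt2\,\mu\Lambda+\frac{\Lambda^2}2\ge\mu^2(\mathbb E|S|-1).\qquad□$$

### Proof to Theorem 5

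Put $Q=2^\ell$, $r=2t\gamma\le2\ell^3$, $h=\lfloor Q^{1/8}/r\rfloor$ and $s=hr$. For large $\ell$, this $s$ lies in the stated range.

**Step 1: a locally sparse graph.** Take the union of $r$ independent uniform perfect matchings between two sets of $h$ vertices. This is an $r$-regular multigraph with $s$ edges. For $v\le v_0:=h/(200r^2)$, the probability that some $v$ vertices span at least $2v$ edges is at most

$$\binom{2h}v\binom{vr}{2v}\Big(\frac{2v}h\Big)^{2v}\le\Big(\frac{2e^3r^2v}h\Big)^v\le0.21^v.$$

These bounds sum to less than one. We can therefore fix such a graph in which any $j\le2v_0$ edges touch at least $j/2$ vertices. For large $\ell$,

$$2v_0=\frac s{100r^3}\ge\frac s{\ell^{10}}+1\ge D+1.$$

**Step 2: the system.** A feature is an edge together with an $\ell$-bit label for each of its two endpoints. Thus $p=sQ^2$. Besides $[p]$, use the following groups at each vertex $v$, all with budget $t$:

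- For any $t$ edges at $v$, take all features on those edges.
- For any $t+1$ edges at $v$, any ordered pair $(e,e')$ of distinct edges among them, and any bit position, take the features on $e$ whose label at $v$ has that bit equal to $0$, the features on $e'$ with that bit equal to $1$, and all features on the other $t-1$ edges.

Each edge has two endpoints, so

$$d\le1+2t(t+1)\ell\binom rt\le5^t(2e\gamma)^t\ell\le(28\gamma)^t\ell.$$

With general costs, one group replaces the $\ell$ groups for the different bit positions. Identify the labels with distinct numbers $z\in(0,1)$. A feature with label $z$ at $v$ costs $z$ if it is on $e$, and $1-z$ if it is on $e'$. Features on the other $t-1$ edges cost one. Then $d\le(28\gamma)^t$.

In either version, a labeling of all vertices determines one feature on each edge. These $s$ features form a feasible set.

**Step 3: counting feasible sets.** Fix a feasible set, and call a vertex *heavy* if more than $t$ selected features lie on its edges.

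No edge at a heavy vertex carries two selected features. Otherwise those two and any $t-1$ others at that vertex would violate a group of the first kind.

All selected features at a heavy vertex give it the same label. Otherwise two that disagree, suitably ordered, and any $t-1$ others would violate a group of the second kind.

At most $2ht=s/\gamma$ selected features have an endpoint that is not heavy. The remaining ones are determined by a labeling of the vertices and a subset of the edges. Therefore

$$\log N\le\frac s\gamma\log(e\gamma Q^2)+2h\log Q+s\log2\le\frac{3s\log Q}\gamma+2s\le\frac{5s\ell}\gamma.$$

**Step 4: the risk.** Let $S$ be the feasible set given by a uniformly random labeling. Two independent labelings select the same features on a given set of edges exactly when they agree on all its endpoints. By Step 1, for $j\le D+1$,

$$\omega_j\le\binom sjQ^{-j/2}\le Q^{-3j/8}.$$

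Take $\omega=Q^{-3/8}$ and $e^{\mu^2}=Q^{1/8}$. Then $e^{\mu^2}D^2\omega\le\ell^{-20}\le1/100$. Lemma 9, applied to the prior $\mathbf w^*=\sigma\mu\mathbf 1_S/\sqrt n$, gives

$$\mathcal R_D\ge\frac{\sigma^2}n\cdot\frac{\ell\log2}8\,(s-1)\ge\frac{\sigma^2s\ell}{12n}.\qquad□$$

### Proof to Corollary 6

**Upper bound.** Soft-threshold each $Y_i$ at $\sqrt{2\lambda_i}$ and multiply by $\sigma/\sqrt n$. This estimator has coordinate degree one. In units of $\sigma^2/n$, with $Z\sim\mathcal N(0,1)$, its risk at a nonzero coordinate is at most $\mathbb E(|Z|+\sqrt{2\lambda_i})^2\le2+4\lambda_i$. Its risk at a zero coordinate is $\mathbb E(|Z|-\sqrt{2\lambda_i})_+^2\le e^{-\lambda_i}$.

With $\lambda$ from Lemma 1, the total is at most $6\Phi(\lambda)\le18H$. Theorem 3 then gives $\mathcal R_1\le C\Gamma\mathcal R$.

Alternatively, take $\lambda_i=\log p$, and let $s^*$ be the largest size of a feasible set. The total is at most $1+(2+4\log p)s^*$. Since $\Omega$ contains a subspace of dimension $s^*$, we have $\mathcal R\ge\sigma^2s^*/n$. Hence $\mathcal R_1\le C(\log p)\mathcal R$.

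**Lower bound.** Take $\ell=\lfloor\frac13\log_2p\rfloor$ and $\gamma=\min\{\ell,\lfloor d^{1/t}/28\rfloor\}$. If $\gamma=0$, the claim follows from $\mathcal R_D\ge\mathcal R$.

Otherwise, Theorem 5 gives a system with at most $p$ features and overlap at most $d$. For large $p$ we have $t\le\ell^2$ and $s/\ell^{10}\ge p^{1/25}$. Combining Theorem 5 with (6) yields $\mathcal R_D/\mathcal R\ge c\gamma$.

For unit costs, replace $d$ by $d/\ell\ge d/\log p$ in the choice of $\gamma$. When $t\ge\log\log p$, this loses a factor of at most $(\log p)^{1/t}\le e$. □
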